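# Testing regression models on a latent topic: minimax rates in corpus size, document length and dictionary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In text mining, the direction that represents the topic of a document is seen only through $N$ words drawn from it. This paper determines, up to constants, the smallest departure from a parametric regression on the topic that can be detected from $n$ documents on a dictionary of $D$ words. The topics, word frequencies and design density are unknown, and the errors may be heteroskedastic. The answer is governed by the effective length $N_*=\min\{N,n^2N^3/D^2\}$. If $N_*$ is below a constant, no test is uniformly consistent. If it is above a larger constant, the minimax separation for departures of smoothness $s$ in $q$ topic dimensions is $k^{-s}$, where $k\le N$ is the largest solution of $k^{2s+q/2}(1+k/N_*)^k\le n$. A model can therefore be checked with dictionaries of size up to order $nN^{3/2}$, larger than the corpus itself. The optimal test neither uses $D$ nor estimates the topics.

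## 1 Introduction

Documents are often represented by their normalized word counts, which are points on a sphere of large dimension. García-Portugués et al. (2016) developed a goodness-of-fit test for the regression of a scalar on such a predictor, in the manner of Härdle and Mammen (1993). They used it to ask whether the popularity of a news item depends linearly on its topic. Their theory takes the predictor to be exactly observed on a sphere of fixed dimension, and a corpus departs from this in two ways. First, the counts are a noisy record of the topic, so the regression on the counts need not have the form of the regression on the topic. Second, most words are too rare for their relation to the topics to be estimated. This leaves open the question that motivated the test: which departures from a regression model *on the topic* can be detected from a corpus?

The usual description of a latent topic is the model of Hofmann (1999) and Blei et al. (2003). Ke and Wang (2024) obtain optimal estimation rates in it, assuming that each topic has a word of its own (an anchor word), that $N\ge\log^3n$ and that $D\log^2n\le nN$. Battaglia et al. (2024) show that inserting estimated topic weights in a linear regression biases inference unless $\sqrt n/N\to0$, and they propose corrections. Jiang (2026) gives moment-based inference for Dirichlet weights with $N$ and $D$ fixed. The last two works take the form of the regression as given.

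Minimax specification testing has mostly been studied for observed predictors; see Guerre and Lavergne (2002), Ingster and Sapatinas (2009) and Sang et al. (2026). Hall and Ma (2007) test polynomial models under additive measurement error. The closest sharp rates concern the mixing distribution of $n$ binomial counts, which corresponds to two words, known topics and no response. There, Vinayak et al. (2019) found the resolution $\min\{N,\sqrt{N\log n}\}$, and Lee and Kennedy (2026) treat smooth mixing distributions. No minimax result for checking a regression on a latent topic appears to be available.

Here that problem is solved jointly in $n$, $N$ and $D$, with no logarithmic gaps, no anchor words and no condition on the word frequencies. Section 2 introduces the model and a scoring of words that gives unbiased measurements of the topic, even when the topics cannot be estimated. Section 3 states the minimax rate and a test that attains it. Consequences for text mining are drawn in Section 4. The proofs and technical lemmas are in two appendices, and borrowed techniques are credited where they are used.

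## 2 Linear-directional regression on a latent topic

A document is a triple $(W,\mathbf Z,Y)$ formed by a topic $W\in\mathbb R^q$, words $\mathbf Z=(Z_1,\dots,Z_N)$ and a scalar response $Y$. Given $W=w$, the words are independent and identically distributed (iid) with probabilities
$$\pi_v(w)=p_v(1+b_v^Tw),\qquad v=1,\dots,D,\tag{1}$$
where $p_v\ge0$ and $b_v\in\mathbb R^q$ are unknown. Words with $p_v=0$ are ignored. The sample consists of the pairs $(\mathbf Z_i,Y_i)$ from $n$ iid documents.

Model (1) is the topic model with $q+1$ topics, written in centered coordinates. As $N\to\infty$, the normalized counts converge to the direction $X=\pi(W)/|\pi(W)|$, where $|\cdot|$ is the Euclidean norm. This direction lies on an unknown great $q$-sphere of the unit sphere $\Omega_{D-1}$, and $W$ is a system of coordinates for it.

Fix $q\ge1$, $s>0$, $\alpha\in(0,1/2)$ and $\Lambda\ge20+q^{q/2}$. Throughout, $c$ and $C$ are positive constants that depend only on these four numbers, as do the constants in $\asymp$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$.

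**A1.** $\mathbb E[W]=0$. The support of $W$ is a convex subset of $\mathbb B$, on which $W$ has a density between $\Lambda^{-1}$ and $\Lambda$.

**A2.** $\sum_vp_vb_vb_v^T\succeq\Lambda^{-1}I_q$.

**A3.** $\mathbb E[Y|W,\mathbf Z]=m(W)$ and $\mathbb E[Y^2|W,\mathbf Z]\le\Lambda$. The Hölder norm of order $s$ of $m$ on $\mathbb B$ is at most $\Lambda$.

The Hölder norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest ones. Assumption **A1** asks for no smoothness of the design. Assumption **A2** says that different topics give word distributions that differ in chi-squared distance. Under **A3**, the words affect the mean response only through the topic.

For any scoring $u$ of the words with values in $\mathbb R^q$, (1) gives
$$\mathbb E[u(Z_l)|W=w]=\sum_vp_vu(v)+\Big(\sum_vp_vu(v)b_v^T\Big)w.\tag{2}$$
If the matrix in (2) is invertible, the scores of the $N$ words are independent unbiased measurements of the topic in new affine coordinates. Poor scores thus increase the variance but create no bias. It is enough to find scores for which this matrix is far from singular.

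Split the sample into groups $I_1,\dots,I_4$ of size $\nu=\lfloor n/4\rfloor$. Let $d_{iv}$ be the count of word $v$ in document $i$, and let $d_v=\sum_{i\in I_1}d_{iv}$. For a matrix $F\in[-1,1]^{I_1\times q}$ with rows $F_i$, define
$$u_F(v)=\frac1{d_v}\sum_{i\in I_1}d_{iv}F_i,\qquad \bar u_{F,j}=\frac1N\sum_{l=1}^Nu_F(Z_{jl}),\quad j\in I_2,$$
with $u_F(v)=0$ if $d_v=0$. Let $\hat\mu_F$ and $\hat S_F$ be the empirical mean and covariance (with divisor $\nu$) of the $\bar u_{F,j}$. Choose $\hat F$ to maximize $\lambda_{\min}(\hat S_F)$ and set
$$\hat N=N\lambda_{\min}(\hat S_{\hat F}),\qquad U(v)=c_0\hat S_{\hat F}^{-1/2}\big(u_{\hat F}(v)-\hat\mu_{\hat F}\big),\tag{3}$$
where $c_0$ is a small constant and $U$ is used only if $\hat N>0$. The new coordinates of the topic are $\tau(w)=\sum_v\pi_v(w)U(v)$.

Let $P$ be a polynomial on $\mathbb R^q$ of total degree at most $N$. Define $P^\sharp(\mathbf Z)$ by replacing each monomial $t_{a_1}\cdots t_{a_j}$ of $P$ with the average of $U_{a_1}(Z_{l_1})\cdots U_{a_j}(Z_{l_j})$ over all tuples of distinct positions. For a new document, conditionally on the first two groups,
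$$\mathbb E[P^\sharp(\mathbf Z)|W]=P(\tau(W)).\tag{4}$$

**Remark 1.** Passing from document scores to word scores and back is the reciprocal averaging of Hill (1973). Optimizing over a cube instead of a sphere, in order to handle very sparse counts, follows Guédon and Vershynin (2016). Arora et al. (2016) use linear scores when the topics are known. Unbiased estimation of approximating polynomials, paired with moment matching in lower bounds, goes back to Lepski et al. (1999) and Cai and Low (2011).

## 3 Goodness-of-fit test for regression on a latent topic

Since (1) determines $W$ only up to affine maps, the model $\mathcal M$ to be tested should not depend on the coordinates.

**A4.** $\mathcal M$ is a set of smooth functions on $\mathbb R^q$ that contains $0$ and is invariant under invertible affine changes of the argument. For each $m_0\in\mathcal M$, every line can be split into at most $\Lambda$ intervals, on each of which $m_0\ge0$ or $m_0\le0$.

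The condition on signs is needed only for lower bounds. Examples are the linear model $\beta_0+\eta^T\pi$, polynomials of degree at most $\Lambda-1$, and $\beta_0+\Phi(\eta^T\pi)$ for a smooth monotone link $\Phi$. Another is the family $\beta_0+\ell(w)/|B(1,w^T)^T|$, with $\ell$ affine and $B$ invertible. This is the linear-directional model $\beta_0+\eta^TX$ of García-Portugués et al. (2016), with the inner product used for normalization left free.

Put $s_0=\lceil2s\rceil+2q$. Among the laws that satisfy **A1**–**A3**, the hypotheses are
$$H_0:\ m\in\mathcal M,\text{ with all derivatives up to order }s_0\text{ bounded by }\Lambda e^{|w|^2},$$
$$H_1(\rho):\ \inf_{m_0\in\mathcal M}\mathbb E\big[(m(W)-m_0(W))^2\big]\ge\rho^2.$$
The bound in $H_0$ takes the place of a compact parameter set. The *minimax separation* $\rho^*=\rho^*(n,N,D)$ is the infimum of those $\rho$ for which some test has error probability at most $\alpha$ under every law in $H_0$ and in $H_1(\rho)$.

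For $x>0$, let $k(x)$ be the largest real $k\in[1,N]$ such that
$$k^{2s+q/2}\,(1+k/x)^k\le n,\tag{5}$$
with $k(x)=1$ if there is none. This function is nondecreasing, and $k(ax)\ge a\,k(x)$ for $0<a\le1$. Define
$$\delta=\min\{1,nN/D\},\qquad N_*=N\delta^2,\qquad k_*=k(N_*).$$

**Theorem 1 (Minimax separation).** *Under **A4**, there are constants $c_1,C_1>0$ such that, for all $n,N\ge1$ and $D\ge2q$:*

*i. $\rho^*\ge c\,k_*^{-s}$, and $\rho^*\le C\,k_*^{-s}$ if $N_*\ge C_1$.*

*ii. $c\le\rho^*\le\Lambda$ if $N_*\le c_1$.*

*The lower bounds already hold for binary responses, a known uniform design and the null hypothesis $m=0$.*

Let $h_n=n^{-2/(4s+q)}$, the usual bandwidth for testing with an observed predictor. Solving (5) for large $n$ gives four regimes.

| Effective length | Order of $\rho^*$ |
|---|---|
| $N_*\ge h_n^{-2}$ | $n^{-2s/(4s+q)}$ |
| $\log n\le N_*\le h_n^{-2}$ | $\big\{N_*\log\big(e/(N_*h_n^2)\big)\big\}^{-s/2}$ |
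| $C_1\le N_*\le\log n$ | $\min\big\{N,\ \log n/\log(e\log n/N_*)\big\}^{-s}$ |
| $N_*\le c_1$ | $1$ |

In the two middle regimes, the test can resolve features finer than the error $N_*^{-1/2}$ with which the scores locate one document. The passage to the last regime is abrupt. When $D$ grows by a constant factor around $nN^{3/2}$, the separation jumps from $\min\{N,\log n/\log\log n\}^{-s}$ to a constant. The theorem locates this jump only up to constants.

The form of $N_*$ comes from the following situation. The topic is carried by rare words, of frequency about $1/D$, and is diluted by uninformative words of frequency about $1/(nN)$. A document then shares of order $N$ words with the others. Only a fraction $\delta$ of these links is informative, and they cannot be told from the rest, so the squared signal-to-noise ratio is $N\delta^2$. The same masking produces the sample size $D^{2/3}n^{1/3}$ for testing whether $n$ distributions coincide (Levi et al., 2013; Diakonikolas and Kane, 2016). The random dictionary in Appendix A is adapted from those works.

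### 3.1 The test and its calibration

Let $\mathcal P_k$ be the polynomials of degree at most $k$ in each variable. Let $\varphi$ be the vector of the $(k+1)^q$ tensor Legendre polynomials that form an orthonormal basis of $\mathcal P_k$ in $L^2([-1,1]^q)$. The norm of this space is denoted by $\|\cdot\|$.

Let $\mathcal M'$ consist of the members of $\mathcal M$ whose derivatives up to order $s_0$ are bounded by a constant $C_0$ on $[-1,1]^q$. For $m_0\in\mathcal M'$, let $m_{0,k}\in\mathcal P_k$ be its truncated Chebyshev series. The test statistic is
$$T_n=\inf_{m_0\in\mathcal M'}\mathbf R_3(m_0)^T\mathbf R_4(m_0),\qquad 
\mathbf R_j(m_0)=\frac1\nu\sum_{i\in I_j}\Big\{Y_i\varphi^\sharp(\mathbf Z_i)-(m_{0,k}\varphi)^\sharp(\mathbf Z_i)\Big\}.$$
It estimates the squared norm of smoothed, design-weighted residuals, with $1/k$ in the role of the bandwidth.

**Algorithm 1 (Testing procedure).** The constants $n_0,c_0,C_0,C_\alpha$ are fixed in the proofs.

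i. Accept $H_0$ if $n<n_0$. Otherwise compute (3), and accept if $\hat N<32q$.

ii. Let $k$ be the largest positive integer with $2qk\le N$ and $k^{2s+q/2}(1+30k/\hat N)^{2qk}\le n$. Accept if there is none.

iii. Reject $H_0$ if and only if $T_n>C_\alpha k^{-2s}$.

The procedure does not involve $D$. It adapts to the actual word frequencies through
$$N_\pi=N\,\lambda_{\min}\Big(\sum_vp_v\min\{1,nNp_v\}\,b_vb_v^T\Big)^2.$$

**Theorem 2 (Level and power).** *Under **A1**–**A4**, Algorithm 1 has level at most $\alpha$ for all $n$, $N$ and $D$. It rejects with probability at least $1-\alpha$ under every law in $H_1(\rho)$ with $N_\pi\ge C$ and $\rho\ge C\,k(N_\pi)^{-s}$. Moreover, $N_\pi\ge cN_*$.*

**Remark 2.** The proofs only need $\hat F$ to be optimal within a constant factor, which can be achieved in randomized polynomial time. Write $\lambda_{\min}(\hat S_F)^{1/2}=\sigma_{\min}(HF)$, with $H$ a matrix computed from the counts, and call its maximum $\sigma^*$. Choose the columns $f$ of $F$ in turn, each maximizing within a factor $2$ the distance from $Hf$ to the span of the previous images. This is the maximization of a positive semidefinite form over a cube, for which semidefinite rounding achieves the fraction $2/\pi$ in expectation (Nesterov, 1998). Each distance so obtained is at least $\sigma^*/(2\sqrt q)$. In the triangular factor of $HF$, each entry is at most twice the diagonal entry of its row in absolute value. Hence $\sigma_{\min}(HF)\ge c\sigma^*$.

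## 4 Application to text mining

Theorem 1 determines how long documents must be for the topic to be as good as observed. The classical rate $n^{-2s/(4s+q)}$ is attainable if and only if $N_*h_n^2$ stays bounded away from zero, that is,
$$N\gtrsim\max\Big\{h_n^{-2},\ \Big(\frac{D}{nh_n}\Big)^{2/3}\Big\}.$$
For example, with five topics, $s=2$ and $D\le n^{4/3}$, a length of order $n^{1/3}$ is necessary and sufficient. At the other extreme, $\rho^*\ge cN^{-s}$ for every $n$. No number of short documents can exclude all departures of that size.

The theorem also shows when the dictionary matters. Its size has no effect on the rate while $D\le nN$. This covers the *Slashdot* corpus of García-Portugués et al. (2016), where $n=8121$ and $D=1508$. Under model (1), the limits for such a corpus come from the number and length of the documents and from the number of topics. For $nN\ll D\ll nN^{3/2}$, almost all words of the dictionary are absent from the corpus. Uniformly consistent testing is nevertheless possible as $n,N\to\infty$.

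If the ordered frequencies obey a Zipf bound $p_v\le\Lambda v^{-z}$ with $z>1$, the words beyond a fixed rank contribute less than half of the bound in **A2**. Then $N_\pi$ is of order $N$ for every $D$, with constants that also depend on $z$. By Theorem 2, no pruning of rare words is needed in this case.

These conclusions concern rates. The critical value in Algorithm 1 depends on $\Lambda$ and is conservative, and resampling calibration is not studied here.

## A Proofs of the main results

**Proof of Theorem 1.** Since $0\in\mathcal M$, the set $H_1(\rho)$ is empty for $\rho>\Lambda$, so $\rho^*\le\Lambda$. The upper bound in *i* follows from Theorem 2, which is proved independently below, and from $k(ax)\ge a\,k(x)$. It remains to prove the lower bounds.

*Design and dictionary.* Let $W=\Theta/\sqrt q$, with $\Theta$ uniform on $[-1,1]^q$. Let $Y=\pm1$ be independent of $\mathbf Z$ given $W$. The null function is $m=0$, and the alternatives are the functions $m_\xi$ of Lemma 4, with $\epsilon$ small.

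Words come in pairs, whose members are told apart by a sign $z=\pm1$. For each $j=2,\dots,q$ there is one pair with probabilities $(1+z\Theta_j/2)/(2q)$. The first coordinate is carried by $D'$ further pairs, with probabilities
$$\frac{\lambda_v}{\sum_u\lambda_u}\cdot\frac{1+z\beta_v\Theta_1/2}{2q},\qquad\beta_v\in\{-1,0,1\}.$$
The matrix in **A2** is $\frac14\operatorname{diag}\big(\sum\lambda_v\beta_v^2/\sum\lambda_v,1,\dots,1\big)$.

Write $\theta_i=\Theta_{i1}$ and $M=nN$. It suffices to consider a more informative experiment. In it, $\Theta_{i2},\dots,\Theta_{iq}$ are observed, and each of the $M$ positions of the corpus holds a pair $v\le D'$ drawn with probability proportional to $\lambda_v$. In document $i$, the sign attached to this pair has mean $\beta_v\theta_i/2$. The original corpus is recovered by keeping each word with probability $1/q$ and otherwise simulating one from the other $q-1$ pairs.

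Put $\delta_0=10^{-7}/q$. If $\delta\ge\delta_0$, take $D'=1$ and $\beta_1=1$. With this dictionary, a fixed function from Lemma 4 is within total variation $n\epsilon$ of the null. This proves $\rho^*\ge c$ for bounded $n$, whatever $\delta$ is, so $n$ may be assumed large.

If $\delta<\delta_0$, take $D'=\lfloor D/2\rfloor-q+1\ge D/4$ and put $\delta'=M/D'\le4\delta$. Independently for each pair, set $(\lambda_v,\beta_v)=(1,0)$ with probability $\delta'$. Otherwise set $\lambda_v=\delta'$ and let $\beta_v$ be a uniform sign. Generate $n_v\sim\operatorname{Poisson}(2\lambda_v)$ tokens of pair $v$, and place as many tokens as possible in the $M$ positions, uniformly at random. The numbers $n_v$ and the placement form the *layout*, which is revealed.

By Chebyshev's inequality, with probability $1-C/M$ there are at least $M$ tokens and at most $2M$ pairs with $\beta_v=0$. On that event $\sum\lambda_v\beta_v^2/\sum\lambda_v\ge1/5$, so **A2** holds. Also, given the dictionary and the total number of tokens, the positions hold iid pairs with the required law.

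Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the observations under the null and the alternative, averaged over all random choices. A test with both errors at most $\alpha$ would force
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\ge1-2\alpha-C/n.\tag{6}$$
For the random dictionary, the $\beta_v$ are independent and symmetric given the layout. With $\zeta=30\delta$, Bayes' formula gives
$$\omega_v:=\mathbb P(\beta_v\ne0\mid\text{layout})\le\frac{(2\delta')^{n_v}}{\delta'e^{-2}2^{n_v}}\le\zeta^{\,n_v-1}\qquad\text{if }n_v\ge2.\tag{7}$$

*Lower bound in i.* Set $\kappa=k_*$ and, for a large constant $A\ge16\Lambda$,
$$J=\lceil\min\{\kappa,N_*/\kappa\}\rceil,\qquad r=\lceil A\kappa/J\rceil,\qquad k=rJ.\tag{8}$$
As $J\le2\kappa$, one has $r\ge8\Lambda$ and $A\kappa\le k\le(A+2)\kappa$. Take $m_\xi=\gamma\sum_Q\xi_Qg_Q$ from Lemma 4, with $\gamma=\epsilon k^{-s}$ and iid uniform signs $\xi_Q$. Each cell $Q$ has probability $r/k^q$.

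Let $Q_i$ be the cell containing $\Theta_i$. Let $\mathcal H_i$ be generated by all observations other than the responses, together with $Y_1,\dots,Y_{i-1}$, the cell $Q_i$ and all $\Theta_j$ with $j\ne i$. Let $\mathcal F_i$ be generated by the same variables, except for the signs of the words in document $i$.

The Kullback–Leibler divergence of a sign with mean $\mu$ from a uniform sign lies between $\mu^2/2$ and $\mu^2$. Under $\mathbb P_0$, the responses are uniform and independent of the other observations, whose law is the same under $\mathbb P_1$. The chain rule and Jensen's inequality give
$$\operatorname{KL}(\mathbb P_1,\mathbb P_0)\le\sum_{i=1}^n\mathbb E\big[\mathbb E[Y_i|\mathcal H_i]^2\big].$$
Given $\mathcal H_i$, the variables $\xi$ and $\theta_i$ are independent. Indeed, $\xi$ enters the joint density only through the factors $1+Y_jm_\xi(W_j)$ with $j<i$. Therefore
$$\mathbb E[Y_i|\mathcal H_i]=\gamma\,\hat\xi_{Q_i}\,\mathbb E[g_{Q_i}(\Theta_i)|\mathcal H_i],\qquad\hat\xi_Q=\mathbb E\big[\xi_Q\mid(\Theta_j,Y_j)_{j<i}\big].$$

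The quantity $\mathbb E[\hat\xi_Q^2]$ is at most twice the mutual information between $\xi_Q$ and $(\Theta_j,Y_j)_{j<i}$. Only the responses in $Q$ contribute to this information. Comparing their law with that of uniform signs gives $\mathbb E[\hat\xi_Q^2]\le2n\gamma^2r/k^q$.

Now $\hat\xi_{Q_i}$ is $\mathcal F_i$-measurable, $Q_i$ is independent of the earlier documents and $|g_Q|\le1$. Lemma 5 thus yields
$$\operatorname{KL}(\mathbb P_1,\mathbb P_0)\le C\epsilon^4n^2\kappa^{-4s-q}(1+\kappa/N_*)^{-2\kappa},$$
and it shows that the divergence is zero if $\kappa=N$. If $\kappa<N$, the left side of (5) at $k=\kappa$, $x=N_*$ is at least $n$, so the divergence is at most $C\epsilon^4$. For small $\epsilon$, Pinsker's inequality contradicts (6). By Lemma 4, $\rho^*\ge ck_*^{-s}$.

*Lower bound in ii.* If $c_1<\delta_0^2$, then $\delta<\delta_0$ and the random dictionary is used. Take the fixed alternative of Lemma 4 with $J=1$, $r=\lceil8\Lambda\rceil$ and $\xi\equiv1$. Condition on the revealed coordinates, and write $g_i(\theta_i)$ for the mean of $Y_i$. Under both hypotheses,
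$$|g_i|\le1,\qquad\mathbb E[g_i(\theta_i)]=\mathbb E[\theta_ig_i(\theta_i)]=0.\tag{9}$$

Let $\mathbb Q$ have the same layout, with all signs and responses independent and uniform. Write $i(t)$ and $v(t)$ for the document and the pair of a placed token $t$. The density of either hypothesis with respect to $\mathbb Q$ is
$$L=\mathbb E_{\theta,\beta}\Big[\prod_i(1+Y_ig_i(\theta_i))\prod_t\big(1+z_t\beta_{v(t)}\theta_{i(t)}/2\big)\ \Big|\ \text{layout}\Big].$$
Call a set $S$ of tokens *even* if it contains an even number of tokens of each pair. Let $\omega_S$ be the product of $\omega_v$ over the pairs that $S$ meets. Expanding the second product and applying Parseval's identity,
$$\mathbb E_{\mathbb Q}[L^2|\text{layout}]=\sum_{S\text{ even, placed}}\omega_S^2\prod_i\mathbb E\Big[(1+g_i(\theta)g_i(\theta'))(\theta\theta'/4)^{S_i}\Big].$$
Here $\theta,\theta'$ are independent and uniform on $[-1,1]$, and $S_i$ is the number of tokens of $S$ in document $i$. By (9), the $i$th factor equals $1$ if $S_i=0$, equals $0$ if $S_i=1$, and lies in $[0,1]$ otherwise. So a set of size $j$ contributes only if it meets at most $j/2$ documents.

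Condition on the $n_v$ and on all tokens of $S$ being placed, and reveal their positions one at a time. Each falls in a document already visited with probability at most $j/n$. Hence at least $j/2$ of them do so with probability at most $2^j(j/n)^{j/2}$. It follows that
$$\mathbb E_{\mathbb Q}[L^2]\le1+\sum_{j\text{ even},\,2\le j\le M}a_j(4j/n)^{j/2},\qquad a_j=\mathbb E\sum_{S\text{ even},\,|S|=j}\omega_S^2.$$

For $l\ge2$, (7) gives $\mathbb E[\omega_v^2\mathbf 1_{\{n_v=l\}}]\le\zeta^{l-1}(2\delta')^l/l!$. In addition, $\sum_{j\ge2}\binom ljx^j\le\binom l2x^2(1+x)^{l-2}$ for $x\ge0$. By independence of the pairs, for $0\le x\le1/\delta$,
$$\sum_{j\ge0}a_jx^j\le\Big(1+2\zeta\delta'^2x^2e^{2\zeta\delta'(1+x)}\Big)^{D'}\le\exp(CM\delta^2x^2).$$
The choice $x^2=j/(M\delta^2)$ is allowed for $j\le M$, and gives $a_j\le(CM\delta^2/j)^{j/2}$. Since $M\delta^2/n=N_*$,
$$\mathbb E_{\mathbb Q}[L^2]-1\le\sum_{j\text{ even},\,j\ge2}(CN_*)^{j/2}.$$
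For small $c_1$, both $\mathbb P_0$ and $\mathbb P_1$ are therefore within total variation $C\sqrt{c_1}$ of $\mathbb Q$. This contradicts (6), so $\rho^*\ge c$. ∎

**Proof of Theorem 2.** Choose $n_0$ so that the event of Lemma 1 has probability at least $1-\alpha/2$ for $n\ge n_0$. Condition on the first two groups and on that event, and suppose for now that step iii is reached. The law $G$ of $\tau(W)$ has a density between $c$ and $C$ on a convex subset of $[-1/2,1/2]^q$. Put $\tilde m=m\circ\tau^{-1}$. By (4) and **A3**, both $\mathbf R_3(m_0)$ and $\mathbf R_4(m_0)$ have mean
$$\mathbf r(m_0)=\int(\tilde m-m_{0,k})\varphi\,dG.$$

*Expansion of the null functions.* Write $m_0=\sum_a\gamma_a\mathsf T_a$ in tensor Chebyshev polynomials, which are bounded by $1$. Integrating by parts in the Fourier coefficients of $m_0(\cos\vartheta_1,\dots,\cos\vartheta_q)$ gives $|\gamma_a|\le\bar\gamma_a:=C(1+|a|_\infty)^{-s_0}$, uniformly on $\mathcal M'$. Thus
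$$\sum_{|a|_\infty>x}\bar\gamma_a\le Cx^{-2s-q},\qquad x\ge1.\tag{10}$$
By Bessel's inequality,
$$\Big|\mathbf r(m_0)-\int(\tilde m-m_0)\varphi\,dG\Big|\le Ck^{-s}.\tag{11}$$

*Stochastic terms.* Define $\mathbf V_a=-(\mathsf T_a\varphi)^\sharp$ for $|a|_\infty\le k$. Add an index $\star$, with $\mathbf V_\star=Y\varphi^\sharp$ and $\gamma_\star=\bar\gamma_\star=1$. Let $\mathbf e_{j,a}$ be the centered average of $\mathbf V_a$ over $I_j$. Then $\mathbf R_j=\mathbf r+\mathbf e_j$, where $\mathbf e_j=\sum_a\gamma_a\mathbf e_{j,a}$.

For a unit vector $x$, one has $\|\mathsf T_a\,x^T\varphi\|\le1$. Lemma 2, **A3** and step ii therefore give $\operatorname{Cov}(\mathbf e_{j,a})\preceq Ck^{-2s-q/2}I$. The two groups are independent and the dimension is at most $Ck^q$. With suprema taken over $\mathcal M'$,
$$\mathbb E\sup|\mathbf e_3^T\mathbf e_4|\le\sum_{a,b}\bar\gamma_a\bar\gamma_b\,\mathbb E|\mathbf e_{3,a}^T\mathbf e_{4,b}|\le Ck^{-2s}.$$

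Let $\Pi$ be the projection onto the span of the vectors $\mathbb E[\mathbf V_a]$ with $a=\star$ or $|a|_\infty\le\sqrt k$. Its rank is at most $Ck^{q/2}$, so
$$\mathbb E\sup|\Pi\mathbf e_j|\le Ck^{-s},\qquad\mathbb E\sup|\mathbf e_j|\le Ck^{-s+q/4}.$$
Bessel's inequality gives $|\mathbb E[\mathbf V_a]|\le C$, and then (10) gives $|\mathbf r-\Pi\mathbf r|\le Ck^{-s-q/2}$. Hence
$$|\mathbf r^T\mathbf e_j|\le|\mathbf r|\,|\Pi\mathbf e_j|+Ck^{-s-q/2}|\mathbf e_j|.$$
By Markov's inequality, with probability at least $1-\alpha/2$,
$$\big|\mathbf R_3^T\mathbf R_4-|\mathbf r|^2\big|\le\tfrac12|\mathbf r|^2+Ck^{-2s}\quad\text{for all }m_0\in\mathcal M'.\tag{12}$$

*Level.* Under $H_0$, **A4** gives $\tilde m\in\mathcal M$. The map $\tau^{-1}$ has bounded linear part and sends $[-1,1]^q$ into a ball of radius $C$. So $\tilde m\in\mathcal M'$ if $C_0$ is large. Now (11) and (12), at $m_0=\tilde m$, give $T_n\le C_\alpha k^{-2s}$ for a suitable $C_\alpha$. If step iii is not reached, the test accepts.

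*Power.* If $N_\pi\ge C$, Lemma 1 gives $\hat N\ge c'N_\pi\ge32q$ for a constant $c'$. Let
$$k'=\big\lfloor\min\{1/(2q),c'/30\}\,k(N_\pi)\big\rfloor.$$
If $k'=0$ or $n<n_0$, then $k(N_\pi)$ is bounded. The claim is then empty, because $H_1(\rho)$ is empty for $\rho>\Lambda$. Otherwise (5) shows that $k'$ satisfies the conditions of step ii. So step iii is reached, with $k\ge c\,k(N_\pi)$.

By **A4**, $\|\tilde m-m_0\|_{L^2(G)}\ge\rho$ for all $m_0\in\mathcal M'$. Lemma 3 and (11) give $|\mathbf r(m_0)|\ge c\rho-Ck^{-s}$. By (12), $T_n>C_\alpha k^{-2s}$ as soon as $\rho\ge Ck^{-s}$.

*Comparison of $N_\pi$ and $N_*$.* Since $|b_v|\le C$ by Lemma 1, the words with $p_v<\epsilon/D$ contribute at most $C\epsilon I_q$ to the matrix in **A2**. Choose $\epsilon\le1$ with $C\epsilon\le1/(2\Lambda)$. All other words have $\min\{1,nNp_v\}\ge\epsilon\delta$. Hence $N_\pi\ge N\{\epsilon\delta/(2\Lambda)\}^2$. ∎

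## B Technical lemmas

**Lemma 1 (Word scores).** *Under **A1**, $|b_v|\le C$ for all $v$. If $c_0$ is small, then with probability at least $1-C/n$:*

*i. If $\hat N\ge32q$, the singular values of the linear part of $\tau$ lie in $[c,C]$ and $\tau(\mathbb B)\subset[-1/2,1/2]^q$. Moreover, $\operatorname{Cov}(U(Z_l)|W)\preceq(N/\hat N)I_q$ for a new document.*

*ii. $\hat N^{1/2}\ge cN_\pi^{1/2}-C$.*

**Proof.** For a unit vector $x$, **A1** gives $\mathbb P(|x^TW|\le\epsilon)\le C\epsilon$. Hence $\mathbb E|x^TW|\ge c$ and $\mathbb E[WW^T]\succeq cI_q$. The variable $b_v^TW$ is centered and at least $-1$, so $\mathbb E|b_v^TW|\le2$ and $|b_v|\le C$.

Let $\bar W_j$ and $\hat\Sigma_j$ be the empirical mean and covariance of the topics in $I_j$. By Chebyshev's inequality, with probability $1-C/n$,
$$\sup_v|b_v^T\bar W_1|\le1/2,\qquad cI_q\preceq\hat\Sigma_j\preceq I_q\quad(j=1,2).$$
Condition on topics with these properties.

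*Proof of i.* Write (2) for $u_F$ as $a_F+A_Fw$, and put $e_{F,j}=\bar u_{F,j}-a_F-A_FW_j$. Condition on the first group, and consider first a single column $f\in\{-1,1\}^{I_1}$ in place of $F$. The $e_{f,j}$ are independent. Hoeffding's lemma gives $\mathbb E[e^{xe_{f,j}}]\le e^{x^2/(2N)}$, and hence $\mathbb E[\exp(Ne_{f,j}^2/4)]\le\sqrt2$.

Thus $\sum_je_{f,j}^2\le8\nu/N$ for all $2^\nu$ such columns, except with probability at most $2^{3\nu/2}e^{-2\nu}\le e^{-\nu/2}$. The sum is convex in $f$, so the bound extends to the whole cube. Consequently, for all $F$ and all $x\in\mathbb R^q$,
$$\Big||\hat S_F^{1/2}x|-|\hat\Sigma_2^{1/2}A_F^Tx|\Big|\le\sqrt{8q/N}\,|x|,\qquad|\hat\mu_F-a_F-A_F\bar W_2|\le\sqrt{8q/N}.\tag{13}$$

Take $F=\hat F$, with $\hat N\ge32q$. By (13), the singular values of $\hat S_F^{-1/2}A_F\hat\Sigma_2^{1/2}$ lie in $[1/2,3/2]$. Also, $\tau(w)/c_0$ is within $1/2$ of $\hat S_F^{-1/2}A_F(w-\bar W_2)$. This proves the claims on $\tau$ for small $c_0$. The covariance bound follows from $|u_F|^2\le q$, provided $c_0^2q\le1$.

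*Proof of ii.* It suffices to exhibit one good $F$. Take $F_i=(W_i-\bar W_1)/2$. The $M=\nu N$ words of the first group are independent given the topics. So $d_v$ is a sum of independent indicators, with mean $\mu_v\in[Mp_v/2,3Mp_v/2]$. Let $d_v^{(t)}$ be the count without position $t$. As $1+d_v^{(t)}\ge(1+d_v)/2$,
$$\mathbb E\big[(1+d_v^{(t)})^{-2}\big]\le8\,\mathbb E\Big[\frac1{(1+d_v)(2+d_v)}\Big]=8\int_0^1y\,\mathbb E[(1-y)^{d_v}]\,dy\le\frac8{\mu_v^2}.\tag{14}$$

Put $\phi_v=\mathbb E[(1+d_v)^{-1}]\ge(1+\mu_v)^{-1}$. The difference between $\mathbb E[(1+d_v^{(t)})^{-1}]$ and $\phi_v$ is at most $\pi_v(W_{i(t)})\le Cp_v$ times the left side of (14). Since $\sum_iF_i=0$,
$$\mathbb E[u_F(v)]=\sum_tF_{i(t)}\pi_v(W_{i(t)})\,\mathbb E\big[(1+d_v^{(t)})^{-1}\big]=\tfrac12M\phi_vp_v\hat\Sigma_1b_v+O(1/M),$$
uniformly in $v$. Therefore
$$\mathbb E[A_F]=\tfrac12\hat\Sigma_1\sum_vM\phi_vp_v^2b_vb_v^T+O(1/M).$$
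Because $M\phi_vp_v\ge c\min\{1,nNp_v\}$, this gives $\sigma_{\min}(\mathbb E[A_F])\ge c(N_\pi/N)^{1/2}-C/M$.

Deleting position $t$ when it holds the word $v$ changes $A_F$ by at most $Cp_v/(1+d_v^{(t)})$. By the Efron–Stein inequality and (14), each entry of $A_F$ has variance at most $CM\sum_vp_v^3/\mu_v^2\le C/M$. So $A_F$ is within $N^{-1/2}$ of its mean with probability $1-C/n$. The claim follows from (13) and the maximality of $\hat F$. ∎

The next two lemmas use two classical facts on the orthonormal Legendre polynomials $\ell_a$ on $[-1,1]$:
$$\int_{-1}^1(1-t^2)^j\ell_a^{(j)}\ell_b^{(j)}\,dt=\delta_{ab}\frac{(a+j)!}{(a-j)!}\quad(j\le a,b),\qquad-\big((1-t^2)\ell_a'\big)'=a(a+1)\ell_a.\tag{15}$$

**Lemma 2 (Variance of the unbiased estimators).** *Under the conclusions of Lemma 1.i, if $2qk\le N$ and $P\in\mathcal P_{2k}$, then*
$$\mathbb E[P^\sharp(\mathbf Z)^2]\le C(1+30k/\hat N)^{2qk}\|P\|^2.$$

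**Proof.** As a function of $U(Z_1),\dots,U(Z_N)$, the estimator $P^\sharp$ is symmetric and affine in each argument, and it equals $P$ on the diagonal. These properties determine it. Hence, for every $t\in\mathbb R^q$,
$$P^\sharp=\sum_{j=0}^{2qk}\frac1{(N)_j}\sum_{l_1<\dots<l_j}\nabla^jP(t)\big[U(Z_{l_1})-t,\dots,U(Z_{l_j})-t\big],$$
where $(N)_j=N!/(N-j)!\ge(N/e)^j$. With $t=\tau(W)$, the terms are orthogonal given $W$. Writing $|\nabla^jP|^2$ for the sum of squares of the $q^j$ partial derivatives of order $j$,
$$\mathbb E[(P^\sharp)^2|W]\le\sum_{j=0}^{2qk}\frac{(e/\hat N)^j}{j!}|\nabla^jP(t)|^2.$$

One has $(a+j)!/(a-j)!\le\{a(a+1)\}^j$, and $1-t^2\ge3/4$ on $[-1/2,1/2]$. Applying (15) in each variable gives
$$\int_{[-1/2,1/2]^q}|\nabla^jP|^2\le(8qk^2)^j\|P\|^2.$$
Integrate against the bounded density of $\tau(W)$. Then use $\sum_{j\le d}x^j/j!\le(1+ex/d)^d$ with $d=2qk$ and $x=8eqk^2/\hat N$, noting that $4e^2<30$. ∎

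**Lemma 3 (Polynomials retain the signal).** *Let $G$ have a density between two positive constants on its support, a convex set $\mathcal T\subset[-1/2,1/2]^q$. If the Hölder norm of order $s$ of $g$ on $\mathcal T$ is at most a constant, then*
$$\Big|\int g\varphi\,dG\Big|\ge c\|g\|_{L^2(G)}-Ck^{-s}.$$

**Proof.** Write $\sigma=\|g\|_{L^2(G)}$ and $h=A/k$, with a constant $A\ge1$ chosen below. The claim is trivial if $h>1$.

For $z\in h\mathbb Z^q$, the functions $\chi_z(t)=\prod_j(1-|t_j-z_j|/h)_+$ sum to one. Keep those whose support $Q_z$ meets $\mathcal T$. For each of them, choose $t_z\in Q_z\cap\mathcal T$ and let $g_z$ be the Taylor polynomial of $g$ at $t_z$ of degree $\lceil s\rceil-1$.

The convex set $\mathcal T$ is bounded and has volume at least $c$, so it contains a ball of radius $c$. Thus $E_z=t_z+h(\mathcal T-t_z)\subset\mathcal T$ contains a ball of radius $ch$. By scaling and the equivalence of norms on polynomials of fixed degree,
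$$h^q\sup_{Q_z}\big(g_z^2+h^2|\nabla g_z|^2\big)\le C\int_{E_z}g_z^2\le C\int_{E_z}g^2+Ch^{q+2s}.$$
There are at most $Ch^{-q}$ indices, and the sets $Q_z$ and $E_z$ have bounded overlap. Therefore $H=\sum_z\chi_zg_z$ satisfies
$$|H-g|\le Ch^s\ \text{ on }\mathcal T,\qquad\|H\|+h\|\nabla H\|\le C(\sigma+h^s).$$

Let $P$ be the projection of $H$ onto $\mathcal P_k$. The differential equation in (15) and Bessel's inequality give $\|H-P\|\le\|\nabla H\|/k$. Hence $\|P-g\|_{L^2(G)}\le C\sigma/A+Ch^s$, with $C$ independent of $A$.

Take $A=4C$. If $\sigma<4Ch^s$, the claim is trivial. Otherwise $\int gP\,dG\ge\sigma^2/2$ and $\|P\|\le C\sigma$. So $|\int g\varphi\,dG|\ge\int gP\,dG/\|P\|\ge c\sigma$. ∎

**Lemma 4 (Oscillating alternatives).** *Let $r\ge8\Lambda$ and $J\ge1$ be integers, $k=rJ$ and $a=\lceil s\rceil+1$. Define $\psi_r$ on $[-1,1]$ by*
$$\psi_r(\cos\vartheta)=\sin^{2a-1}(\vartheta)\cos((r+2a)\vartheta),\qquad0\le\vartheta\le\pi.$$
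*Divide $[-1,1]^q$ into congruent cells $Q$, using $J$ intervals for the first coordinate and $k$ for each of the others. In the local coordinates $x\in[-1,1]^q$ of $Q$, put $g_Q=\psi_r(x_1)\prod_{j\ge2}(1-x_j^2)^a$, with $g_Q=0$ outside $Q$. For signs $\xi_Q$, let*
$$m_\xi(w)=\epsilon k^{-s}\sum_Q\xi_Qg_Q(\sqrt q\,w).$$
*Then:*

*i. $\psi_r$ is orthogonal to all polynomials of degree less than $r$.*

*ii. The Hölder norm of order $s$ of $m_\xi$ is at most $C\epsilon$.*

*iii. Under **A4**, if $\sqrt q\,W$ is uniform on $[-1,1]^q$, the $L^2$ distance from $m_\xi$ to $\mathcal M$ is at least $c\epsilon k^{-s}$.*

**Proof.** *Proof of i.* One has
$$\int_{-1}^1\psi_rP\,dx=\int_0^\pi\sin^{2a}(\vartheta)P(\cos\vartheta)\cos((r+2a)\vartheta)\,d\vartheta.$$
The product of the first two factors is a cosine polynomial of degree less than $r+2a$, so the integral vanishes.

*Proof of ii.* Each application of $d/dx=-(\sin\vartheta)^{-1}d/d\vartheta$ lowers the power of the sine by at most two and multiplies the coefficients by at most $Cr$. For $j\le a-1$, the derivative $\psi_r^{(j)}$ is thus bounded by $Cr^j$ and vanishes at $\pm1$. The derivatives of $m_\xi$ of order $j\le\lceil s\rceil$ are therefore continuous and bounded by $C\epsilon k^{j-s}$. This gives the Hölder bound.

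*Proof of iii.* Fix $m_0\in\mathcal M$, a cell and $x_2,\dots,x_q$. The range $\pi/4\le\vartheta\le3\pi/4$ contains at least $r/4$ full periods of $\cos((r+2a)\vartheta)$. By **A4**, $m_0$ keeps its sign on at least $r/8$ of them. Each of these contains a set of $x_1$ of length at least $c/r$ on which $|\psi_r|\ge c$ and $m_\xi m_0\le0$. There $|m_\xi-m_0|\ge|m_\xi|$. Integrate over the other coordinates and sum over the cells. ∎

**Lemma 5 (Information in one document).** *In the setting of the proof of Theorem 1, take the parameters (8) with $A$ large. Let $x_i$ be the first local coordinate of $\Theta_i$ in its cell. Then*
$$\Delta:=\mathbb E\Big[\big|\mathbb E[\psi_r(x_i)|\mathcal H_i]\big|\ \Big|\ \mathcal F_i\Big]\le Cr^{-1}(1+\kappa/N_*)^{-2\kappa},$$
*and $\Delta=0$ if $\kappa=N$.*

**Proof.** Given $\mathcal F_i$, one has $\theta_i=\theta_0+x_i/J$, where $x_i$ is uniform on $[-1,1]$ and $|\theta_0|+1/J\le1$. Let $L_x$ be the density of the signs of document $i$, given $\mathcal F_i$ and $x_i=x$, with respect to uniform signs. Writing $\mathbb E_z$ for the uniform average,
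$$\Delta=\mathbb E_z\Big|\frac12\int_{-1}^1\psi_r(x)L_x\,dx\Big|.$$
The density $L_x$ is a polynomial in $x$ of degree at most $N$. If $\kappa=N$, then $J=1$ and $r>N$, so $\Delta=0$ by Lemma 4.

If $N_*\ge\kappa^2$, then $r\le A+1$ and $(1+\kappa/N_*)^{2\kappa}\le e^2$, so the bound $\Delta\le1$ suffices. Assume from now on that $N_*<\kappa^2$, and put $R=e(1+\kappa/N_*)^{1/4}$. The main step is the estimate
$$\mathbb E_z\big[|L_x|^2/L_0\big]\le\exp(CN_*R^4/J^2)\qquad\text{for complex }x\text{ with }|x|=R,\tag{16}$$
where $C$ does not depend on $A$.

If $\delta\ge\delta_0$, the signs are iid with mean $\theta_i/2$. The left side of (16) is then at most $(1+R^2/(3J^2))^N$, and (16) follows from $N\le N_*/\delta_0^2$.

If $\delta<\delta_0$, the $\beta_v$ remain independent given $\mathcal F_i$. So $L_x=\prod_vL_{v,x}$, over the at most $N$ pairs that occur in document $i$. Here
$$L_{v,x}=\mathbb E\Big[\prod_t\big(1+z_t\beta_v(\theta_0+x/J)/2\big)\ \Big|\ \mathcal F_i\Big],$$
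and $t$ runs over the tokens of pair $v$ in that document. If $n_v=1$, then $L_{v,x}=1$ by symmetry.

Let $n_v\ge2$. At most $n_v-1$ signs of this pair are seen in other documents, and each has density in $[1/2,3/2]$. By (7),
$$\mathbb P(\beta_v\ne0|\mathcal F_i)\le(3\zeta)^{n_v-1}\le1/2.$$
In particular $L_{v,0}\ge1/2$. Since $\kappa\le N$, one has $R\le4\delta^{-1/2}$ and hence $6\zeta R\le1/2$. On the disc $|x|\le R$, each factor of the product has modulus at most $2R$. Differentiating along a radius,
$$|L_{v,x}-L_{v,0}|\le\frac R{2J}\,n_v(6\zeta R)^{n_v-1}\le\frac{6\zeta R^2}J.$$
As $\mathbb E_z[L_{v,x}]=1$ for every complex $x$,
$$\mathbb E_z\big[|L_{v,x}|^2/L_{v,0}\big]=1+\mathbb E_z\big[|L_{v,x}-L_{v,0}|^2/L_{v,0}\big]\le1+72\zeta^2R^4/J^2.$$
Multiplying over $v$ proves (16), because $N\zeta^2=900N_*$.

By (16) and the Cauchy–Schwarz inequality, $\mathbb E_z|L_x|\le\exp(CN_*R^4/J^2)$ on $|x|=R$. Cauchy's formula bounds the mean absolute value of the coefficient of $x^j$ in $L_x$ by $R^{-j}$ times this quantity. Only the coefficients with $j\ge r$ contribute to $\Delta$, and $|\psi_r|\le1$. Therefore
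$$\Delta\le2R^{-r}\exp(CN_*R^4/J^2).$$

Now $J=\lceil N_*/\kappa\rceil\ge(N_*+\kappa)/(2\kappa)$, so $N_*R^4/J^2\le2e^4\kappa/J\le2e^4r/A$. For $A$ large,
$$\Delta\le2e^{-r/2}(1+\kappa/N_*)^{-r/4}.$$
If $N_*\le\kappa$, then $J=1$ and $r/4\ge2\kappa$. Otherwise $J\le2N_*/\kappa$, and $r/4\ge2\kappa^2/N_*\ge2\kappa\log(1+\kappa/N_*)$. In both cases $\Delta\le2e^{-r/4}(1+\kappa/N_*)^{-2\kappa}$, which implies the claim. ∎
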